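# Lotteries and the Price of Envy-Freeness at the Time of Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Envy-freeness at the time of decision (EFTD), introduced by Salem, Gupta and Kamble, forbids a learning algorithm from treating a group worse than any group was treated before, up to prescribed slacks. It permits $\tilde O(\sqrt T)$ regret for smooth convex costs that satisfy the Polyak–Łojasiewicz (PL) inequality. It forces regret $\Omega(T^{3/4})$ for general convex costs, and linear regret for Lipschitz costs. We ask what happens when groups compare the *lotteries* they are offered, in the sense of stochastic dominance.

For separable costs, the price of fairness then disappears up to logarithmic factors. With $N$ groups and arbitrary slacks, we obtain regret $\tilde O(N\sqrt T)$ for convex costs, $\tilde O(N\sqrt{KT})$ for arbitrary costs on $K$ decision levels, and $\tilde O(NT^{2/3})$ for Lipschitz costs. Each rate is optimal even without fairness. For non-separable costs a price remains, and we determine it. For fixed $N\ge2$, the minimax regret is $\tilde\Theta(\min\{\sqrt{\kappa T},T^{2/3}\})$ at condition number $\kappa$, and $\tilde\Theta(T^{2/3})$ over all convex costs.

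## 1 Introduction

Consider a retailer that is learning which discount to offer, and has promised that no customer will be treated worse than an earlier one. If it tries a 30% discount once, it must give at least 30% from then on. This is the situation created by the EFTD constraint of Salem, Gupta and Kamble [12]. Their algorithms use smoothness to approach the optimum from below without crossing it. Without such structure, irreversibility is expensive [6, 9].

Now let the retailer give the discount to a random 1% of its customers, and promise that the odds will never get worse. No customer then prefers an earlier offer to her own, whatever her attitude to risk. The experiment is still irreversible, but only on 1% of the traffic. It also produces data a hundred times more slowly, while the other 99% may be receiving a poor decision. This raises a natural question: *how much does EFTD cost when envy is judged on lotteries?*

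### 1.1 Modeling Ex-Ante Envy-Freeness

There are $N$ groups and a known horizon $T\ge2$. Decisions lie in $[0,1]$, and every group prefers higher ones. Given slacks $s(i,j)\ge0$ with $s(i,i)=0$, the envy-freeness (EF) polyhedron is
$$P=\{x\in[0,1]^N: x(i)\ge x(j)-s(i,j)\text{ for all }i,j\}.$$
It contains $\mathbf 0$ and $\mathbf 1$, and is closed under the coordinatewise minimum $\wedge$ (meet) and maximum $\vee$.

In period $t$, the algorithm uses the history, including any internal randomness, to choose a probability distribution $\mu_t$ on $P$. The decision $x_t$ is then drawn from $\mu_t$.

**Definition 1.1.** An algorithm is *ex-ante EFTD* if, along every history,
$$\mu_t\{x(i)\ge a-s(i,j)\}\ \ge\ \mu_{t'}\{x(j)\ge a\}\qquad\text{for all } a\in\mathbb R,\ \ i,j\in[N],\ \ t'\le t .$$

When all lotteries are point masses, this is the definition of [12], which we call *ex-post* EFTD. Definition 1.1 constrains the lotteries actually offered, so it cannot be met by averaging over histories. Each realized decision is also envy-free within its own period.

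**Objective.** For an unknown cost $f$, let $\operatorname{gap}(x)=f(x)-\min_Pf$. The regret is $\mathbb E\sum_{t\le T}\operatorname{gap}(x_t)$. We consider two settings.

- In the *separable* setting of [12], $f(x)=\sum_if_i(x(i))$ with $f_i:[0,1]\to[0,1]$, and each $f_i(x_t(i))$ is observed with noise.
- In the *non-separable* setting, $f:P\to[0,1]$, and only $f(x_t)$ is observed, with noise.

Conditionally on the history and $x_t$, each noise term $\zeta$ satisfies $\mathbb Ee^{\xi\zeta}\le e^{\xi^2/2}$ for all real $\xi$. Lower bounds use standard Gaussian noise.

### 1.2 Overview of results

Table 1 lists our results.

| Costs | No temporal constraint | Ex-post EFTD | Ex-ante EFTD (this work) |
|---|---|---|---|
| Separable, convex | $\tilde\Theta(N\sqrt T)$ | $\Omega(T^{3/4})$ | $\tilde\Theta(N\sqrt T)$ |
| Separable, arbitrary on $K$ levels | $\tilde\Theta(N\sqrt{KT})$ | $\Omega(T)$ | $\tilde\Theta(N\sqrt{KT})$ |
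| Separable, Lipschitz | $\tilde\Theta(NT^{2/3})$ | $\Omega(T)$ | $\tilde\Theta(NT^{2/3})$ |
| Non-separable, condition number $\le\kappa$ | $\tilde\Theta(\sqrt T)$ | — | $\tilde\Theta(\min\{\sqrt{\kappa T},T^{2/3}\})$ |
| Non-separable, convex | $\tilde\Theta(\sqrt T)$ | $\Omega(T^{3/4})$ | $\tilde\Theta(T^{2/3})$ |

*Table 1. Minimax regret, in the worst case over slacks. Convex costs are assumed Lipschitz, $2\le K\le T$, and $N\ge2$ is fixed in the last two rows. The ex-post bounds are discussed in Section 3.*

The lower bounds in the first three rows need no fairness constraint. With non-binding slacks and independent priors, the groups are independent bandit problems, so the standard Bayesian one-group bounds (see [2, 14]) add up.

For comparison, the main bound of [12] is $O(N^2\sqrt T\log^2T)$, for smooth convex PL costs under the stronger ex-post constraint.

*Organization.* Sections 2 and 3 cover applications and earlier work. Section 4 treats separable costs, and Section 5 non-separable costs. Section 6 discusses limitations. Complete proofs are in the appendix.

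## 2 Applications of Ex-Ante EFTD

1. **Randomized discounts.** A seller publishes the odds of each discount for each customer segment. Definition 1.1 can be audited from these odds alone, with no knowledge of the demand or of the algorithm.

2. **Rollouts without take-backs.** A firm divides a large population into cohorts, and measures one random cohort per period. Our algorithms can be run so that every cohort follows an ex-post EFTD trajectory (Claim 4.1). No individual then ever loses a benefit.

## 3 Related Work

*Monotone decisions.* The closest work is [12]. It builds on the fairness-in-hindsight model of Gupta and Kamble [7], who identified the conflict between cautious decisions and fast learning. That conflict also drives our lower bound. Irreversible allocation rules go back to Hu and Wei [8].

For one group, Chen [6] shows that monotone decisions force linear regret on Lipschitz costs. His example works with two decision levels. He and, independently, Jia, Li and Ravi [9] obtain the rate $\tilde\Theta(T^{3/4})$ for unimodal Lipschitz costs. As noted in [12, §7], the lower bound extends to piecewise-linear convex costs. Chen's bounds allow randomized algorithms, but require the realized decisions to be monotone.

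*Fair lotteries.* Envy-freeness in the sense of stochastic dominance is standard in random assignment [5], and combinations of ex-ante and ex-post guarantees are studied in [3]. Ben-Porat et al. [4] study a different kind of envy in bandits, based on realized rewards. Irreversible rollouts also appear in experimental design [16], where the objective is estimation accuracy. We know of no earlier regret analysis for stochastically increasing lotteries.

*Techniques.* We borrow Topkis's lattice argument [15], phased elimination with a Kiefer–Wolfowitz design [10, 11], and backwards analysis [13]. From Agarwal et al. [1] we take the idea of refining an estimate only while the point still looks near-optimal. Their algorithm also gives regret $\tilde O(\sqrt T)$ for convex Lipschitz costs in fixed dimension when there is no temporal constraint.

## 4 Regret-optimal algorithms for separable costs

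### 4.1 The reserve mechanism

All our algorithms keep a *reserve* of probability mass at one point $\ell\in P$. Initially all mass is in the reserve and $\ell=\mathbf 0$. There are two moves:

- **Raise** the reserve to a point $\ell'\ge\ell$ of $P$.
- **Commit** some reserve mass to a point $x\ge\ell$ of $P$, where it stays forever.

**Claim 4.1.** *Any algorithm made of these moves is ex-ante EFTD. If $\ell_t$ is the position of the reserve in period $t$, then*
$$\sum_t\int\operatorname{gap}\,d\mu_t\ \le\ \sum_t\operatorname{gap}(\ell_t)\;+\;T\!\!\sum_{\text{mass }\lambda\text{ committed to }x}\!\!\lambda\operatorname{gap}(x).\tag{1}$$

Following [12], we call the first term the *waiting regret*. The second is the *commitment regret*.

For intuition, suppose we commit mass at rate $1/T$. By time $t$ we have about $t^2/T$ samples, and so accuracy about $\sqrt T/t$. If the reserve and the newly committed points have gaps of this order, both terms of (1) are $O(\sqrt T\log T)$. The difficulty is that the reserve must be nearly optimal while staying *below* the optimum in every coordinate. Separability helps through the identity
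$$f(x\wedge y)+f(x\vee y)=f(x)+f(y).\tag{2}$$

All estimates are formed as follows.

**Lemma 4.2.** *Hold a lottery fixed for $\tau$ periods. Suppose it gives probability at least $p>0$ to a set $E$ on which an observed function ($f_i$ or $f$) varies by at most $\eta$. Put $n=\tau p$. Average the first $\lceil n/2\rceil$ observations with $x_t\in E$ and clip the result to $[0,1]$, returning $0$ if there are too few. With probability at least $1-3e^{-\Lambda}$, the result is within $\eta+3\sqrt{\Lambda/n}$ of every value of the function on $E$.*

If an algorithm forms at most $M$ estimates, we take $\Lambda=\log(3NTM)$.

The two algorithms of this section run in epochs $m=1,2,\dots$. Epoch $m$ begins by committing mass $\lambda_m=2^m/(2T)$, and lasts $2^m$ periods or until time runs out. We write $n_m=2^m\lambda_m$. An epoch starts only if $2^m\le T+1$, so the total committed mass is at most $1$.

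### 4.2 Algorithm design for convex costs

We maintain near-optimal points $\ell\le u$ of $P$ that bracket an optimum. The segment between them is feasible and near-optimal, and it sweeps the whole remaining range of every group. We therefore explore only this segment.

Let $j_0$ be the least integer with $(8/9)^{j_0}\le1/T$. Let $0=\theta_0<\dots<\theta_J=1$ consist of $0$, $1$, and the points $\frac12(8/9)^j$ and $1-\frac12(8/9)^j$ for $0\le j\le j_0$. Thus $J=O(\log T)$. Put $d_k=\theta_k-\theta_{k-1}$.

> **Algorithm 1 (Diagonal Bracketing).** Start with $\ell=\mathbf 0$ and $u=\mathbf 1$. In epoch $m$:
>
> 1. Commit mass $\lambda_m/(J+1)$ to each point $\ell+\theta_k(u-\ell)$.
> 2. Let $h_i(\theta)=f_i(\ell(i)+\theta(u(i)-\ell(i)))$. Estimate every $h_i(\theta_k)$ by Lemma 4.2, with accuracy $c_m=3\sqrt{\Lambda(J+1)/n_m}$. Let $\hat\sigma_{i,k}$ be the estimated secant slope on $[\theta_{k-1},\theta_k]$.
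> 3. Set
> $$\sigma^+_{i,k}=\min\Big\{1,\ \min_{k'>k}\Big(\hat\sigma_{i,k'}+\frac{2c_m}{d_{k'}}\Big)\Big\},\qquad \sigma^-_{i,k}=\max\Big\{-1,\ \max_{k'<k}\Big(\hat\sigma_{i,k'}-\frac{2c_m}{d_{k'}}\Big)\Big\}.$$
> 4. Let $\phi_i^\pm$ be the continuous function on $[\ell(i),u(i)]$ that vanishes at $\ell(i)$ and, in the variable $\theta$, has slope $\sigma^\pm_{i,k}$ on $[\theta_{k-1},\theta_k]$. If $\ell(i)=u(i)$, take $\phi_i^\pm=0$. Put $\Phi^\pm(x)=\sum_i\phi^\pm_i(x(i))$.
> 5. On $P\cap[\ell,u]$, find the least minimizer $\ell'$ of $\Phi^+$ and the greatest minimizer $u'$ of $\Phi^-$. If $\ell'\le u'$, raise the reserve to $\ell'$ and replace $u$ by $u'$.

By (2), the minimizers of $\Phi^\pm$ form compact sublattices, so $\ell'$ and $u'$ exist. Both functions are convex and piecewise linear, so Step 5 is linear programming.

**Theorem 4.3.** *If every $f_i$ is convex and $1$-Lipschitz, then for any slacks Algorithm 1 is ex-ante EFTD and has regret $O(N\sqrt T\log^3(NT))$.*

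Overestimating all slopes keeps $\ell'$ below the optimum, and underestimating them keeps $u'$ above it. The grid makes $\operatorname{gap}(\ell)+\operatorname{gap}(u)$ shrink by a factor of four per epoch, up to statistical error. The algorithm never needs to identify which EF constraints are tight. See Appendix A.2.

### 4.3 Algorithm design for arbitrary costs

Let $D\subset[0,1]$ be a finite set of levels containing $0$, and let $P_D=P\cap D^N$. Suppose that $D$ is partitioned into $K$ known cells, and that every $f_i$ varies by at most $\eta$ on each cell. Singleton cells with $\eta=0$ allow completely arbitrary costs.

For a distribution $q$ on $P_D$, let $q_i(a)$ be the probability that coordinate $i$ lies in the cell of $a$.

**Lemma 4.4.** *Every nonempty $A\subseteq P_D$ carries a distribution $q$ with $\sum_i1/q_i(x(i))\le NK$ for all $x\in A$.*

> **Algorithm 2 (Meet-Closed Elimination).** Start with $S=P_D$. In epoch $m$:
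>
> 1. Let $A$ be the closure of $S$ under $\wedge$. Raise the reserve to the least element of $A$.
> 2. Commit mass $\lambda_m$ according to the distribution $q$ of Lemma 4.4.
> 3. Form cellwise estimates $\hat f_i$ by Lemma 4.2, with widths $w_i(a)=\eta+3\sqrt{\Lambda/(n_mq_i(a))}$. If $q_i(a)=0$, the estimate is $0$ and the width is infinite.
> 4. Delete from $S$ every $x$ for which some $y\in P_D$ satisfies
> $$\sum_{i:\,x(i)\ne y(i)}\big[\hat f_i(x(i))-\hat f_i(y(i))-w_i(x(i))-w_i(y(i))\big]>0 .$$
> Skip this step if it would empty $S$.

**Theorem 4.5.** *For any slacks, Algorithm 2 is ex-ante EFTD. Its regret against the best point of $P_D$ is*
$$O\Big(N\log(2N)\big[\sqrt{KT\log(NKT)}\,\log T+\eta T\big]\Big).$$

The reserve is a meet of at most $N$ surviving points. Identity (2) bounds its gap by the sum of their gaps, but this would give regret of order $N^2$. The next lemma replaces the extra factor $N$ by $H_N=\sum_{k\le N}1/k$.

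**Lemma 4.6 (meets of survivors).** *Let $w_i:D\to[0,\infty]$, and put $W(x)=\sum_iw_i(x(i))$. Suppose $S\subseteq P_D$ contains a minimizer $x^*$ of $f$ on $P_D$, and that*
$$f(x)-f(y)\le2\sum_{i:\,x(i)\ne y(i)}\big[w_i(x(i))+w_i(y(i))\big]\qquad\text{for all }x\in S,\ y\in P_D.\tag{3}$$
*If $W\le\varepsilon$ on the $\wedge$-closure of $S$, then $f-f(x^*)\le6H_N\varepsilon$ on that closure.*

The proof takes the meet in random order, and charges a coordinate only when it reaches a new minimum. See Appendix A.3.

**Corollary 4.7.** *If every $f_i$ is $1$-Lipschitz, then for any slacks there is an ex-ante EFTD algorithm with regret $\tilde O(NT^{2/3})$.*

## 5 Regret-optimal algorithms without separability

In this section $N$ is fixed, and $f:P\to[0,1]$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$. Identity (2) now fails, and the meet of good decisions can be bad. The size of this effect determines the regret.

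**Definition 5.1.** For $\rho\in[1,\infty]$, the cost $f$ is *$\rho$-stable* if
$$\operatorname{gap}(x^1\wedge\dots\wedge x^N)\le\rho\max_j\operatorname{gap}(x^j)\qquad\text{for all }x^1,\dots,x^N\in P.$$
Every cost is $\infty$-stable by convention.

We say that $f$ has *condition number at most $\kappa$* if it is $\alpha$-strongly convex and $\kappa\alpha$-smooth for some $\alpha>0$.

**Claim 5.2.** *Submodular costs are $N$-stable. Costs with condition number at most $\kappa$ are $N\kappa$-stable.*

**Algorithmic approach.** Given $\rho$, put
$$R=\min\{\sqrt{\rho T},T^{2/3}\},\qquad\delta=5^{-N}/20,\qquad Q=\lceil C_N\log^{N+2}T\rceil,$$
where $C_N$ is a sufficiently large constant depending only on $N$.

The algorithm has one phase for each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$ with $\varepsilon\ge R/T$. It maintains the reserve position $\ell$ and a number $v$ slightly below $\min_Pf$. Initially $v=-1$. Within a phase, it works with $g=f-v$ on $P_\ell=\{x\in P:x\ge\ell\}$. A *slice* is a nonempty subset of $P_\ell$ obtained by fixing some coordinates. There are three subroutines.

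- **Probe$(x,\Delta)$.** Commit mass $\lambda=\delta R/(6QT\Delta)$ to $x$. Wait $\lceil9\Lambda/(\lambda\Delta^2)\rceil$ periods, and estimate $g(x)$ to within $\Delta$ by Lemma 4.2.
- **Evaluate$(x)$.** Probe $x$ with $\Delta=1,\frac12,\dots$ until the estimate is at least $2\Delta/\delta$. Return that estimate, with $x$ as its *witness*.
- **Search(slice).** If no coordinate is free, evaluate the single point. Otherwise run a ternary search over the range of one free coordinate. At each step, search the subslices at the two trisection points, and discard the outer third next to the larger estimate. When the interval has length at most $\delta\varepsilon$, search the subslice at its midpoint. Return the smallest estimate seen, with its witness.

If a probe would have $\Delta<\delta\varepsilon/6$, or would be the $(Q+1)$st, the algorithm freezes its lottery instead. Thus every probe has $\lambda\le1/Q$, and the reserve is never overdrawn.

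> **Algorithm 3 (Search-then-Meet).** In phase $\varepsilon$:
>
> 1. Search $P_\ell$, obtaining an estimate $\hat\gamma$ and a witness $\hat x$. If this is the last phase, raise the reserve to $\hat x$ and make no further moves.
> 2. For each $i$, let $\hat G_i(a)$ denote the result of searching the slice $\{x(i)=a\}$. If $\hat G_i(\ell(i))\le5\varepsilon$, let $y^i$ be its witness. Otherwise bisect $[\ell(i),\hat x(i)]$ until its length is at most $\varepsilon$. A midpoint $a$ becomes the left endpoint if $\hat G_i(a)>5\varepsilon$, and the right endpoint if not. Let $y^i$ be the witness at the final left endpoint.
> 3. Raise the reserve to $y^1\wedge\dots\wedge y^N$, and replace $v$ by $v+\hat\gamma-\varepsilon$.

**Theorem 5.3.** *For any slacks and any $\rho$-stable cost, Algorithm 3 is ex-ante EFTD and has regret*
$$O_N\big(\min\{\sqrt{\rho T},T^{2/3}\}\log^{2N+5}T\big).$$

This bound is tight up to logarithmic factors, already for quadratic costs.

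**Theorem 5.4.** *Let $N\ge2$, $T\ge64$ and $\kappa\in[3,\infty]$. Suppose $s(i,j)\ge r$ for all $i\ne j$, where $0<r\le1$. There are two $1$-Lipschitz quadratic costs $P\to[0,1]$, with condition number at most $\kappa$, such that every ex-ante EFTD algorithm has regret at least*
$$\frac{r^2}{32(N+4)}\min\Big\{\sqrt{(\kappa-1)T/2},\ \tfrac12T^{2/3}\Big\}$$
*on one of them.*

The two costs favor different groups, and the meet of their optima is bad for both. Mass that waits is therefore costly, and mass that moves is costly under one of the two.

Together with Claim 5.2, these theorems give the last two rows of Table 1. Taking $\kappa=\rho/N$ also shows that the minimax regret over $\rho$-stable costs is $\tilde\Theta(\min\{\sqrt{\rho T},T^{2/3}\})$ for every $\rho\ge3N$.

## 6 Discussion and Conclusion

For separable costs, the known polynomial losses from EFTD come entirely from requiring the realized decisions to be monotone. For interacting groups, a loss survives randomization, because there may be no good decision at which to wait. We close with three limitations.

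1. **Realized envy.** Ex-ante EFTD is weaker than ex-post EFTD, since a customer can draw a worse decision than her predecessor did. Our upper bounds do not settle the ex-post questions left open in [12].

2. **The horizon.** Knowledge of $T$ is necessary. The costs $(1\pm x)/2$ are indistinguishable until some mass leaves $0$. If a horizon-free algorithm almost surely never moves mass, it has linear regret on $(1-x)/2$. Otherwise, with positive probability its mean decision eventually stays above a positive constant, and it has linear regret on $(1+x)/2$.

3. **Computation and dimension.** Algorithm 1 only solves linear programs, but Algorithm 2 enumerates $P_D$. The bound for Algorithm 3 is not polynomial in $N$. We leave open whether either drawback can be removed.

## A Analysis for Section 4

### A.1 The reserve mechanism

**Proof of Claim 4.1.** Identify the mass with labels in $[0,1]$. Each label follows a nondecreasing path $(z_t)$ in $P$. Hence
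$$z_t(i)\ge z_t(j)-s(i,j)\ge z_{t'}(j)-s(i,j)\qquad\text{for }t'\le t.$$
The position of a uniform label has law $\mu_t$, which gives Definition 1.1. For (1), note that the reserve has mass at most $1$, and that committed mass is in use for at most $T$ periods. ∎

**Proof of Lemma 4.2.** If $n<9\Lambda$, the stated accuracy exceeds $1$ and there is nothing to prove. Otherwise, by the Chernoff bound, there are fewer than $k=\lceil n/2\rceil$ visits to $E$ with probability at most $e^{-n/8}\le e^{-\Lambda}$.

Let $I_t$ indicate that period $t$ is one of the first $k$ visits. It is determined by the history and $x_t$. So $\exp\sum_t I_t(\xi\zeta_t-\xi^2/2)$ has expectation at most $1$ for every $\xi$. By Markov's inequality, $|\sum_tI_t\zeta_t|\le\sqrt{2k\Lambda}$ except with probability $2e^{-\Lambda}$. The average noise is then at most $2\sqrt{\Lambda/n}$ in absolute value, and clipping does not increase the error. ∎

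By the choice of $\Lambda$, all estimates are accurate with probability at least $1-1/(NT)$. Gaps never exceed $N$, so the complementary event adds at most $1$ to the regret. *In all upper-bound proofs below, we assume that all estimates are accurate, and we bound the right side of (1).*

### A.2 Convex costs

**Proof of Theorem 4.3.** Fix a minimizer $x^*$. Consider a completed epoch $m$ that starts with $\ell\le x^*\le u$, as the first epoch does.

Each $h_i$ is convex and $1$-Lipschitz. Its true secant slopes $\sigma_{i,k}$ satisfy $|\hat\sigma_{i,k}-\sigma_{i,k}|\le2c_m/d_k$. Hence
$$\sigma^-_{i,k}\le h_i'\le\sigma^+_{i,k}\quad\text{almost everywhere on }[\theta_{k-1},\theta_k].\tag{4}$$
Put $V_i=\sum_kd_k(\sigma^+_{i,k}-\sigma^-_{i,k})$.

**Claim A.1 (bracketing).** *We have $\ell'\le x^*\le u'$ and $\operatorname{gap}(\ell')+\operatorname{gap}(u')\le\sum_iV_i$.*

*Proof.* By (4), $\Phi^+-f$ is nondecreasing on $[\ell,u]$. By (2) and the optimality of $x^*$, we have $f(\ell'\wedge x^*)\le f(\ell')$. Together these give $\Phi^+(\ell'\wedge x^*)\le\Phi^+(\ell')$. Since $\ell'$ is the least minimizer, $\ell'\le x^*$.

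Next, $\Phi^+(\ell')\le\Phi^+(x^*)$ gives
$$\operatorname{gap}(\ell')\le(\Phi^+-f)(x^*)-(\Phi^+-f)(\ell')\le\sum_{i,k}d_k(\sigma^+_{i,k}-\sigma_{i,k}).$$
Symmetrically, $\Phi^--f$ is nonincreasing, so $u'\ge x^*$ and $\operatorname{gap}(u')\le\sum_{i,k}d_k(\sigma_{i,k}-\sigma^-_{i,k})$. Add the two bounds. ∎

**Claim A.2 (contraction).** $V_i\le\frac14\big[h_i(0)+h_i(1)-2h_i(\tfrac12)\big]+9Jc_m+2/T$.

*Proof.* Drop the index $i$, and let $\omega_k=\min\{\theta_k,1-\theta_k\}$. The two end intervals have length at most $1/(2T)$, so together they contribute at most $2/T$.

For $2\le k\le J-1$, the grid satisfies
$$d_k\le\tfrac18\min\{\omega_{k-1},\omega_k\},\qquad d_k\le\tfrac98\min\{d_{k-1},d_{k+1}\}.$$
Also $\sigma_k^+\le\sigma_{k+1}+4c_m/d_{k+1}$ and $\sigma^-_k\ge\sigma_{k-1}-4c_m/d_{k-1}$. Since the $\sigma_k$ are nondecreasing,
$$d_k(\sigma_k^+-\sigma_k^-)\le\tfrac18\omega_k(\sigma_{k+1}-\sigma_k)+\tfrac18\omega_{k-1}(\sigma_k-\sigma_{k-1})+9c_m .$$
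Sum this over $k$. As $\frac12$ is a grid point, summation by parts gives
$$\sum_{k=1}^{J-1}\omega_k(\sigma_{k+1}-\sigma_k)=-\sum_{k=1}^J\sigma_k(\omega_k-\omega_{k-1})=h(0)+h(1)-2h(\tfrac12),$$
which proves the claim. ∎

By Claim A.1, $\ell\le x^*\le u$ holds in every epoch. Let $E_m=\operatorname{gap}(\ell)+\operatorname{gap}(u)$ in epoch $m$. Since $(\ell+u)/2\in P$,
$$\sum_i\big[h_i(0)+h_i(1)-2h_i(\tfrac12)\big]=f(\ell)+f(u)-2f\big(\tfrac{\ell+u}2\big)\le E_m .$$
The two claims therefore give
$$E_{m+1}\le E_m/4+B/2^m,\qquad B=27NJ\sqrt{2\Lambda T(J+1)}+4N.$$
As $E_1\le2N$, induction yields $2^mE_m\le4B$.

By convexity, every point of the segment from $\ell$ to $u$ has gap at most $E_m$. So epoch $m$ contributes at most $(2^m+T\lambda_m)E_m\le6B$ to (1). There are $O(\log T)$ epochs and $\Lambda=O(\log(NT))$, which proves the theorem. ∎

### A.3 Arbitrary costs

**Proof of Lemma 4.4.** Consider the pairs $(i,C)$, with $C$ a cell, such that $x(i)\in C$ for some $x\in A$. Let $d\le NK$ be their number. Choose $q$ on $A$ to maximize the sum of $\log q\{x(i)\in C\}$ over these pairs. The uniform distribution has finite value, so all these probabilities are positive at the maximum. The derivative in the direction of the point mass at $x\in A$ is $\sum_i1/q_i(x(i))-d$, and it must be nonpositive. ∎

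**Proof of Lemma 4.6.** Let $z$ lie in the closure. Choosing one point for each coordinate, write $z$ as the meet of $r\le N$ points of $S$. List them in uniformly random order as $x^1,\dots,x^r$, and put $z_k=x^1\wedge\dots\wedge x^k$.

Call $k$ a *record for $i$* if $k=1$ or $x^k(i)<z_{k-1}(i)$. For $k\ge2$, apply (2), and then (3) with $y=x^k\vee z_{k-1}$:
$$f(z_k)-f(z_{k-1})=f(x^k)-f(y)\le2\sum_{i:\ k\text{ is a record for }i}\big[w_i(z_k(i))+w_i(z_{k-1}(i))\big].$$
Also $f(z_1)-f(x^*)\le2W(z_1)+2W(x^*)$.

Add these inequalities. Each value taken by the sequence $z_1(i),\dots,z_r(i)$ is charged at most twice: once when it is reached, and once when it is left. Hence
$$f(z)-f(x^*)\le2\varepsilon+4\sum_{k=1}^r\sum_i\mathbb 1\{k\text{ is a record for }i\}\,w_i(z_k(i)).$$

Condition on the unordered set $\{x^1,\dots,x^k\}$. This fixes $z_k$. The index $k$ is a record for $i$ only if $x^k$ is the unique minimizer of coordinate $i$ in this set, which has probability at most $1/k$. So the $k$th inner sum has conditional expectation at most $W(z_k)/k\le\varepsilon/k$. Taking expectations gives $f(z)-f(x^*)\le(2+4H_N)\varepsilon\le6H_N\varepsilon$. ∎

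**Proof of Theorem 4.5.** Measure gaps against a minimizer $x^*$ on $P_D$. With accurate estimates, $x^*$ is never deleted, and every survivor of epoch $m$ satisfies (3).

By Lemma 4.4 and Cauchy–Schwarz, every $x$ in the set $A$ of epoch $m$ has
$$W(x)\le\varepsilon_m:=N\big(\eta+3\sqrt{K\Lambda/n_m}\big)=N\eta+3N\sqrt{2K\Lambda T}\,2^{-m}.$$
The sets $A$ decrease from one epoch to the next, so the reserve only rises. For the same reason, Lemma 4.6 applies to the survivors with $\varepsilon=\varepsilon_m$.

Thus, in epoch $m+1$, the reserve and all newly committed points have gap at most $6H_N\varepsilon_m$. That epoch contributes at most $\frac32\cdot2^{m+1}\cdot6H_N\varepsilon_m$ to (1). The first epoch contributes at most $3N$. Summing over the $O(\log T)$ epochs, with $\Lambda=O(\log(NKT))$, gives the bound. ∎

**Proof of Corollary 4.7.** Take a finite $(1/T)$-net of $P$ in $\|\cdot\|_\infty$ that lies in $P$ and contains $\mathbf 0$. Let $D$ be the set of all coordinates of its points. Then $\min_{P_D}f\le\min_Pf+N/T$. Form the cells from $K=\lceil T^{1/3}\rceil$ equal intervals, and apply Theorem 4.5 with $\eta=1/K$. ∎

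## B Analysis for Section 5

**Proof of Claim 5.2.** A nonnegative submodular function $h$ on $P$ satisfies $h(x\wedge y)\le h(x)+h(y)$. Taking $h=\operatorname{gap}$ gives the first statement.

For the second, let $x^*$ minimize $f$ on $P$, and put
$$h(x)=\nabla f(x^*)\cdot(x-x^*)+\tfrac\alpha2\|x-x^*\|_2^2.$$
This function is separable, and its linear term is nonnegative on $P$. Therefore $0\le h\le\operatorname{gap}\le\kappa h$ on $P$. It follows that $\operatorname{gap}(\bigwedge_jx^j)\le\kappa\sum_jh(x^j)\le\kappa\sum_j\operatorname{gap}(x^j)$. ∎

### B.1 The upper bound

**Proof of Theorem 5.3.** Fix a minimizer $x^*$. We show that each phase $\varepsilon$ starts with
$$\ell\le x^*,\qquad\operatorname{gap}(\ell)\le16\rho\varepsilon,\qquad\varepsilon\le f(x^*)-v\le3\varepsilon.\tag{5}$$
This holds in the first phase. Assume it for the current phase. Then $\varepsilon\le g\le4$ and $\operatorname{gap}\le g$.

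**Claim B.1 (evaluation).** *Evaluate$(x)$ has relative error at most $\delta$. Each of its probes satisfies $\varepsilon\le g(x)\le6\Delta/\delta$.*

*Proof.* On stopping, $g(x)\ge2\Delta/\delta-\Delta\ge\Delta/\delta$, so the error is at most $\delta g(x)$. The routine must stop if $g(x)\ge3\Delta/\delta$. Hence it reaches an accuracy $\Delta<1$ only if $g(x)<6\Delta/\delta$. For $\Delta=1$, use $g\le4$. ∎

**Claim B.2 (search).** *On a slice with $k$ free coordinates, Search estimates the minimum of $g$ with relative error at most $5^k\delta\le1/20$. The value of $g$ at its witness is at most $21/19$ times that minimum.*

*Proof.* We use induction on $k$. The case $k=0$ is Claim B.1. For $k\ge1$, let $G(a)$ be the minimum of $g$ on the subslice where the chosen coordinate equals $a$. Then $G$ is convex and $G\ge\varepsilon$.

We first check that $G$ is $1$-Lipschitz. Let $x$ attain $G(a)$, let $y$ lie in the subslice at $a'$, and put $b=|a-a'|$. Consider
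$$z=\big(y\wedge(x+b\mathbf 1)\big)\vee(x-b\mathbf 1).$$
The EF inequalities are preserved by $\wedge$, by $\vee$ and by shifts along $\mathbf 1$. Each coordinate of $z$ lies between those of $x$ and $y$, and the chosen coordinate equals $a'$. So $z$ lies in the subslice at $a'$. Since $\|z-x\|_\infty\le b$, we get $G(a')\le G(a)+b$.

By induction, values of $G$ are estimated with relative error at most $e=5^{k-1}\delta\le1/100$. Every estimate is therefore at least $(1-e)\min G$. It remains to find one that is at most $(1+5e)\min G$. Fix a minimizer $a^*$ of $G$.

- Suppose $a^*$ is never discarded. Then the final midpoint has value at most $\min G+\delta\varepsilon$. Its estimate is at most $(1+e)^2\min G$.
- Suppose $a^*$ is discarded at trisection points $a_1<a_2$. By symmetry, assume $a^*>a_2$. Then $G(a_1)\le\frac{1+e}{1-e}G(a_2)\le(1+3e)G(a_2)$. Since $a^*-a_2\le a_2-a_1$, convexity gives $G(a^*)\ge(1-3e)G(a_2)$. So the estimate at $a_2$ is at most $\frac{1+e}{1-3e}\min G$.

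Both bounds are at most $(1+5e)\min G$. Finally, the returned estimate came from evaluating its witness, so Claim B.1 gives the second statement. ∎

**Claim B.3 (invariants).** *We have $g(\hat x)<4\varepsilon$, and (5) holds in the next phase.*

*Proof.* Since $x^*\in P_\ell$, Claim B.2 gives $g(\hat x)\le\frac{21}{19}\cdot3\varepsilon<4\varepsilon$ and $|\hat\gamma-g(x^*)|\le3\varepsilon/20$. The new value of $f(x^*)-v$ is $g(x^*)-\hat\gamma+\varepsilon$, which lies in $[\varepsilon/2,3\varepsilon/2]$.

We next show that $y^i(i)\le x^*(i)$ and $g(y^i)\le8\varepsilon$. Both are immediate if $\hat G_i(\ell(i))\le5\varepsilon$. Otherwise, let $G_i(a)$ be the minimum of $g$ on the slice $\{x(i)=a\}$, and let $[a,b]$ be the final interval of the bisection.

The left endpoint satisfies $G_i(a)>\frac{20}{21}\cdot5\varepsilon>4\varepsilon$. By convexity, $G_i<4\varepsilon$ everywhere between $x^*(i)$ and $\hat x(i)$. Since $a\le\hat x(i)$, it follows that $y^i(i)=a<x^*(i)$.

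The right endpoint either equals $\hat x(i)$ or has estimate at most $5\varepsilon$, so $G_i(b)\le6\varepsilon$. The Lipschitz bound gives $G_i(a)\le7\varepsilon$, and Claim B.2 gives $g(y^i)\le8\varepsilon$.

Consequently $\ell\le\bigwedge_iy^i\le x^*$. By stability, this meet has gap at most $8\rho\varepsilon=16\rho(\varepsilon/2)$. ∎

There are $O(\log T)$ phases. Each makes $O_N(\log^NT)$ evaluations, and each evaluation makes $O_N(\log T)$ probes. So at most $Q$ probes are made. By Claim B.1, each has $\Delta\ge\delta\varepsilon/6$, so the algorithm never freezes.

*Commitment regret.* By Claim B.1, a probe contributes at most $T\lambda\cdot6\Delta/\delta=R/Q$. The total is at most $R$.

*Waiting regret.* A probe lasts at most $1+324\Lambda QT/(\delta^2R\varepsilon)$ periods. During this time, $\operatorname{gap}(\ell)\le\min\{1,16\rho\varepsilon\}$. Since $\varepsilon\ge R/T$, the definition of $R$ gives
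$$\frac{T}{R\varepsilon}\min\{1,\rho\varepsilon\}\le\min\Big\{\frac{T^2}{R^2},\frac{\rho T}{R}\Big\}\le R .$$
All probes together therefore cause waiting regret $O_N(\Lambda Q^2R)$. After the last phase, the reserve has gap below $4\varepsilon<8R/T$, which adds at most $8R$.

If the horizon ends earlier, these bounds still hold. Since $\Lambda=O_N(\log T)$, the theorem follows. ∎

### B.2 The lower bound

**Proof of Theorem 5.4.** Put
$$\Delta=\max\Big\{\frac2{\kappa-1},\,4T^{-1/3}\Big\},\qquad p=(\Delta^3T)^{-1/2},\qquad n=\big\lceil\sqrt{T/\Delta}\,\big\rceil,\qquad c=\frac1{2N+8}.$$
Then $\Delta\le1$, $p\le1/8$, $n\le T/2$ and $\Delta^2pn\le2$. For $k=1,2$, let $e_k$ be the $k$th unit vector, and define
$$f^k(x)=c\big[(x(1)+x(2)-r)^2+\Delta\|x-re_k\|_2^2\big].$$
On $[0,1]^N$, these costs take values in $[0,1]$ and are $1$-Lipschitz in $\|\cdot\|_\infty$. Their condition number is $1+2/\Delta\le\kappa$. The minimum of $f^k$ is $0$, attained at $re_k\in P$.

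Let $a_t(j)=\int x(j)^2\,d\mu_t$. By Definition 1.1 with $i=j$, this is nondecreasing in $t$. Let $\tau$ be the first period with $a_t(1)+a_t(2)>r^2p$, or $\infty$ if there is none. Partition the outcomes into
$$B_0=\{\tau>n\},\qquad B_1=\{\tau\le n,\ a_\tau(2)>r^2p/2\},\qquad B_2=\{\tau\le n\}\setminus B_1 .$$
Write $Z_k=\sum_t\int f^k\,d\mu_t$, whose expectation under $f^k$ is the regret. Put $L=\frac{cr^2}4\sqrt{T/\Delta}$.

*Waiting is costly.* For $t<\tau$, the triangle inequality in $L^2(\mu_t)$ gives
$$\int(r-x(1)-x(2))^2\,d\mu_t\ge r^2\big(1-\sqrt{2p}\big)^2\ge r^2/4.$$
So on $B_0$ we have $Z_1\ge ncr^2/4\ge L$.

*Moving is costly.* We have $f^1(x)\ge c\Delta\,x(2)^2$. On $B_1$, the monotonicity of $a_t(2)$ therefore gives
$$Z_1\ge\frac T2\cdot c\Delta\cdot\frac{r^2p}2=L.$$
On $B_2$ we have $a_\tau(1)>r^2p/2$, and in the same way $Z_2\ge L$.

*The costs cannot be told apart in time.* The lottery $\mu_t$ is chosen before observation $t$. So the three events are determined by the internal randomness and the first $\min\{\tau-1,n\}$ decisions and observations. One observation at $x$ has Kullback–Leibler divergence
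$$\tfrac12\big(f^1(x)-f^2(x)\big)^2=2c^2\Delta^2r^2\big(x(1)-x(2)\big)^2\le2c^2\Delta^2\big(x(1)^2+x(2)^2\big).$$
By the chain rule and the definition of $\tau$, the two laws $\mathbb P_1,\mathbb P_2$ of this stopped history have divergence at most $2c^2\Delta^2pn\le4c^2\le1/36$. Pinsker's inequality bounds their total variation distance by $1/2$. Hence
$$\mathbb P_1(B_0\cup B_1)+\mathbb P_2(B_2)\ge\tfrac12 .$$
One of the two regrets is therefore at least $L/4$, which is the stated bound. ∎
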